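# Certified Mixture Reuse: The Optimal Cost of Data Mixing over Evolving Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The data domains behind a language model are added, removed, partitioned and revised many times, and the training mixture has to follow. Recomputing the mixture costs a number of proxy runs at least linear in the number of domains $m$ at every update. Reusing old ratios is cheap but need not stay near the optimum. We determine, up to logarithmic factors, how many noisy proxy runs it takes to hold an $\varepsilon$-optimal mixture after every update. The loss may be any convex function of the mixture with curvature $L$, and no parametric mixing law is assumed. For large enough domain sets and update sequences, the answer is
$$\widetilde\Theta\big(L^2\varepsilon^{-4}(U+mP)\big).$$
Here $U$ counts the domains touched by updates, and $P$ counts the phases within which the updates are jointly worth at most $\varepsilon/2$ in loss. In particular, a corpus that grows one domain at a time can be kept near-optimal with a total number of runs nearly linear in $m$, whatever the coupling between domains. Our algorithm respects repetition constraints, tolerates adaptively chosen updates, and certifies each mixture that it returns. Such savings are impossible in general if convexity is dropped, if the curvature bound is dropped, or if retired data cannot be used in proxy runs.

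## 1 Introduction

A data mixture is usually chosen by training small proxy models on candidate mixtures and comparing their downstream losses (Liu et al., 2025a; Ye et al., 2025). Chen et al. (2026) observed that this choice is made repeatedly, because the domain set changes during development. Their Olmix framework names four updates, `Add`, `Remove`, `Partition` and `Revise`, and poses the *evolving domain problem*: keep the mixture good without paying for a full recomputation each time.

Their method, mixture reuse, freezes the ratios among unaffected domains, and it works well in their experiments. Their analysis bounds the loss from one update under an exactly fitted log-linear law. That bound depends on the coupling between old and new domains, and further runs do not shrink it. They leave open how to treat nonparametric laws and how to decide automatically which old domains to revisit. We study the two questions underneath.

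**Q1: How cheaply can a mixture be kept near-optimal? (§3)** We give an algorithm, CertifiedReuse, that carries a lower bound on the optimal loss from one update to the next, along with the mixture.

1. It returns an $\varepsilon$-optimal mixture after every update, using $\widetilde O(L^2\varepsilon^{-4}(U+mP))$ runs in total (Theorem 1).
2. It chooses for itself which domains to measure again. It needs no mixing law, no estimate of coupling, and no knowledge of future updates.

**Q2: Can any method do better? (§4)**

1. No method can. The bound is optimal in each of $L,\varepsilon,U,m,P$, up to logarithms (Theorem 2). For domain sets that only grow, the optimal total cost is nearly linear in $m$ (Theorem 3).
2. Small changes to the setting force a cost of order $m$ or more at *every* update (Theorem 4). One such change is deleting the old version of a revised dataset.

**Table 1.** Number of proxy runs. Parameter ranges are given in the theorems.

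| Setting | Cost |
|---|---|
| Arbitrary updates | $\widetilde\Theta(L^2\varepsilon^{-4}(U+mP))$ in total |
| `Add` and `Partition`, with the optimum improving by at most $\Delta$ | $\widetilde\Theta(mL^2\Delta\,\varepsilon^{-5})$ in total |
| `Revise`, with one mixture near-optimal throughout | $\Omega(mL\varepsilon^{-3})$ per update |
| $P=1$, retired data unavailable | $\Omega(mL\varepsilon^{-3})$ per update |
| $P=1$, without convexity or without a curvature bound | $\Omega(m^2\varepsilon^{-2})$ per update |

## 2 Related Work

**Mixing methods.** Most methods fit a surrogate on a fixed domain set (Liu et al., 2025a; Ye et al., 2025; Mao and Du, 2026; Baniecki et al., 2026). Thudi et al. (2025) show that for suitable losses the mixing objective is convex once the model class contains the Bayes-optimal predictors, which motivates our assumptions. Besides Olmix, Chameleon (Xie et al., 2025) and OP-Mix (Hu et al., 2026) accept new domains. The OP-Mix guarantee compares against the best mixture with the old ratios frozen. We know of no earlier bounds on the total number of runs needed to match the unrestricted optimum along an update sequence.

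**Optimization from noisy values.** The static problem has a large literature (Shamir, 2013; Zrnic and Mazumdar, 2022; Rajaraman and Han, 2026; Bakhtiari et al., 2026). Even a linear loss needs $\Omega(m/\varepsilon^2)$ runs (Mannor and Tsitsiklis, 2004), so restarting a static method after each of $m$ additions costs $\Omega(m^2)$. Non-stationary optimization (Besbes et al., 2015; Liu et al., 2025b) controls average regret for a drifting loss on a fixed set. Here the set and its dimension change, and every output must be accurate.

**Dynamic algorithms.** The closest work in structure is that of Bhattacharya et al. (2023) on explicitly given packing and covering programs. They use additive updates when the feasible set grows and multiplicative updates when it shrinks, and they prove conditional hardness when it does both. We adopt this division of labor. Jambulapati et al. (2022) use entropy regularization to withstand deletions. Our objective is unknown, nonlinear and noisy, and our lower bounds are unconditional.

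**Techniques.** We use Frank–Wolfe certificates (Jaggi, 2013), their optimistic form (Berthet and Perchet, 2017), and importance-weighted multiplicative updates (Auer et al., 2002). Our sparse runs are Maurey's sampling (Pisier, 1981), and their expected loss is analogous to the multilinear extension (Calinescu et al., 2011). The potential $\sum_j\sqrt{p_j}$ comes from bandit theory (Audibert and Bubeck, 2009). Our lower bounds share with Shamir (2013) the use of perturbations that saturate away from the optimum.

## 3 The Cost of Staying Near-Optimal

We state the problem (§3.1), describe the algorithm (§3.2), and bound its cost (§3.3).

### 3.1 Problem Setup

**Domains and mixes.** A domain $D_j$ is a probability distribution on a finite set of documents. A mix $q$ is a probability vector over domains, and it induces the training distribution $\bar q=\sum_jq_jD_j$. At time $t=1,\dots,T$ we are given a domain set $\mathcal D_t$ with at most $m$ members, and repetition caps $u_j$ proportional to the domains' token counts. The feasible mixes and training distributions are
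$$Q_t=\{q\in\triangle(\mathcal D_t):q_j\le u_j\ \forall j\}\neq\emptyset,\qquad X_t=\{\bar q:q\in Q_t\}.$$

**Updates.** `Add` and `Partition` enlarge $X_t$, `Remove` shrinks it, and `Revise` replaces one domain by another. The *size* of an update is the number of domains that it creates or retires, and $U$ is the total size of all updates. Updates may depend on all earlier runs and outputs.

**Assumptions.** The downstream loss $F$ is a fixed unknown function with values in $[0,1]$. It is defined on the convex hull of the finitely many domains that could ever occur. We write $F(q)$ for $F(\bar q)$.

1. *Convexity and curvature.* $F$ is differentiable, and for all training distributions $\mu,\mu'$,
$$0\le F(\mu')-F(\mu)-\langle\nabla F(\mu),\mu'-\mu\rangle\le \tfrac L2\,\mathrm{TV}(\mu,\mu')^2.\tag{1}$$
2. *Proxy runs.* A run on $q$ returns an independent random variable in $[0,1]$ with mean $F(q)$. A run may use any domains seen so far, including retired ones. As in Olmix, the caps restrict the output and not the runs.

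For example, on disjoint domains the log-linear law $\frac1n\sum_i(c_i+e^{A_i^\top q})$ of Olmix, scaled into $[0,1]$, satisfies (1) with $L=\max_{i,j,j'}(A_{ij}-A_{ij'})^2$. The squared-loss objective of Thudi et al. (2025), with labels in $[0,1]$, satisfies it with $L=2$. Neither constant grows with $m$.

**Goal.** At every time $t$, output $q\in Q_t$ with $F(q)\le\mathrm{OPT}_t+\varepsilon$, where $\mathrm{OPT}_t=\min_{X_t}F$. We call such a mix $\varepsilon$-optimal.

**Phases.** For an interval of times $I$, define
$$v^+(I)=\min\Big\{F(\mu):\mu\in\bigcap_{t\in I}X_t\Big\},\qquad v^-(I)=\min\Big\{F(\mu):\mu\in\operatorname{conv}\bigcup_{t\in I}X_t\Big\},$$
with $\min\emptyset=\infty$. The interval is *stable* if $v^+(I)-v^-(I)\le\varepsilon/2$. In words, everything that comes or goes during $I$ is jointly worth at most $\varepsilon/2$. Single times are stable, and so are subintervals of stable intervals. The number of *phases* $P$ is the least number of stable intervals that partition $\{1,\dots,T\}$.

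There is a simple bound on $P$. Suppose time splits into $A$ stretches, on each of which $X_t$ only grows or only shrinks. Within a stretch, $v^+([s,t])-v^-([s,t])=|\mathrm{OPT}_s-\mathrm{OPT}_t|$. Cutting each stretch greedily gives
$$P\le A+\frac2\varepsilon\sum_{t=2}^T|\mathrm{OPT}_t-\mathrm{OPT}_{t-1}|.\tag{2}$$

### 3.2 CertifiedReuse

Set $\eta=\varepsilon/20$ and $k=\lceil L/\eta\rceil+1$, and fix a failure probability $\delta\le1/3$. The algorithm works in *sessions*, each of which starts from scratch. Session number $i$, starting at time $t_0$, uses
$$M=\max\{|\mathcal D_{t_0}|,k\},\quad \Lambda=C_0\log\frac{iM}{\varepsilon\delta},\quad W=\Big\lceil\frac{2\cdot42^2\,kM\Lambda}{\eta^2}\Big\rceil,\quad J=\Big\lceil\frac\Lambda{\eta^2}\Big\rceil,\quad\lambda=\frac\eta{2kM}.$$
Its budget is $C_1k^2M\Lambda\eta^{-2}\log(1/\eta)$ runs. Here $C_0$ and $C_1$ are absolute constants.

#### 3.2.1 Reusing the Certificate

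The certificate is built around an *anchor* mix $p$, using two kinds of run.

- A *sparse run* draws $k$ domains independently from $p$ and gives each draw weight $1/k$. Its expected loss is $B(p)$.
- A *probe of $j$* is a sparse run whose last draw is replaced by $D_j$. Its expected loss is the *score* $g_j(p)$.

Lemma 1 will show that $k\langle g(p),q\rangle-(k-1)B(p)-\eta\le F(q)$ for every mix $q$. Lower estimates of the scores therefore give a lower bound on $\mathrm{OPT}_t$, and these estimates remain valid when the domain set changes.

An *epoch* is a period with a fixed anchor. It opens with $W$ sparse runs. Let $\hat B$ be their mean, and put $B^+=\hat B+\sqrt{\Lambda/W}$. If run $l$ has outcome $Y_l$ and draws $D_j$ exactly $N_{lj}$ times, then for $p_j>0$ put
$$\hat g_j=\min\Big\{1,\frac{\sum_lY_lN_{lj}}{kp_jW}\Big\},\qquad\theta_j=\min\{1,kp_j\}.$$
Let $\tilde g_j$ be the mean of the $n_j$ probes of $j$ made so far in the epoch. Omitting undefined terms from the maximum, define
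$$g_j^-=\max\Big\{0,\ \hat g_j-6\sqrt{\tfrac{\Lambda}{\theta_jW}},\ \tilde g_j-\sqrt{\tfrac\Lambda{n_j}}\Big\},\qquad \ell(q)=k\langle g^-,q\rangle-(k-1)B^+-\eta .$$

> **Algorithm 1: Certify$(t)$.** The state persists between calls. The first epoch of a session has any anchor $p\in Q_{t_0}$. Each epoch opens with the vector $s=0$.
>
> 1. Let $q$ minimize $\ell$ over $Q_t$. If $\ell(q)\ge B^+-5\eta$, return $\ell_t=\ell(q)$.
> 2. Set $s\leftarrow s+q$, and probe each domain $j$ until $n_j=\lceil s_j\rceil$.
> 3. If step 2 has run $W$ times in this epoch, set $p\leftarrow(1-\frac1k)p+\frac{s}{kW}$ and open a new epoch.
> 4. Go to step 1.

Step 2 is the rule for what to revisit. It probes the domains, old or new, that make up the most promising mix not yet ruled out.

#### 3.2.2 Reusing the Mixture

The output is sought among the mixes that have been feasible for the whole session,
$$\mathcal S_t=\{x\in\triangle(\mathcal D_{t_0}):\bar x\in X_{t'}\text{ for all }t_0\le t'\le t\}.$$
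These sets are compact, convex and decreasing. For $w\ge0$, write $\mathrm{KL}(x\|w)=\sum_j(x_j\log\frac{x_j}{w_j}-x_j+w_j)$.

> **Algorithm 2: Propose$(t,\ell_t)$.** The weights $w$ start uniform on $\mathcal D_{t_0}$ and persist between calls.
>
> 1. Repeat $J$ times:
>    - Let $x$ minimize $\mathrm{KL}(x\|w)$ over $\mathcal S_t$.
>    - Draw $j$ uniformly from $\mathcal D_{t_0}$, and run $(1-\frac1k)\bar x+\frac1kD_j$ to get $Y$.
>    - Put $\hat c=|\mathcal D_{t_0}|\,Ye_j$ and set $w\leftarrow x\odot\exp(-\lambda\hat c)$.
> 2. Let $\hat x$ be the average of these $J$ iterates, and run $\hat x$ another $J$ times.
> 3. If the mean outcome in step 2 is at most $\ell_t+\varepsilon-\eta$, output a mix in $Q_t$ with the same training distribution as $\hat x$. Otherwise go to step 1.

At each time $t$, **CertifiedReuse** calls Certify and then Propose. It abandons the session, and handles time $t$ in a new one, in two cases:

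- *Turnover:* the updates at times in $(t_0,t]$ have total size greater than $M$. This is checked first.
- *Timeout:* $\mathcal S_t$ is empty, or the budget runs out.

### 3.3 Theoretical Analysis

**Theorem 1 (Cost of certified reuse).** *Let $0<\varepsilon\le\min\{1,L\}$ and $m\ge L/\varepsilon$. With probability at least $1-\delta$, every output of CertifiedReuse is $\varepsilon$-optimal, and the total number of proxy runs is*
$$\widetilde O\Big(\frac{L^2}{\varepsilon^4}\,(U+mP)\Big).$$

Appendix A gives the proof and the logarithmic factors. For smaller domain sets the theorem applies with $L/\varepsilon$ in place of $m$. The cost has two parts:

- $U$: each domain touched by an update has an amortized cost that depends only logarithmically on $m$.
- $mP$: the whole domain set is paid for once per phase, however many updates the phase contains.

The main difficulty is that an update can break the certificate while improving the optimum by only about $\varepsilon^2/L$. The anchor may therefore move about $k$ times within one phase. Probing every domain to full accuracy after each move would cost a factor $k$ too much. Sparse runs measure $k$ domains at once, but they are informative only where the anchor has weight.

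We resolve this with the potential $B(p)-b\sum_j\sqrt{p_j}$, for a small $b$. If probes go to good domains, moving the anchor toward them lowers the first term. If they go to domains that were merely uncertain, the same move lowers the second term by enough to cover the error (Lemma 3).

## 4 The Limits of Reuse

Call an algorithm *correct* if, on every instance satisfying the assumptions and at each time, its output is $\varepsilon$-optimal with probability at least $2/3$. In this section $c>0$ is a small absolute constant, and we assume
$$\varepsilon\le c\min\{1,L\},\qquad m\ge L/\varepsilon .$$
The lower bounds concern the expected number of runs. They use disjoint domains, inactive caps and Bernoulli outcomes, and they hold even if the update sequence is announced in advance. Proofs are in Appendix B.

### 4.1 Optimality

**Theorem 2 (Matching lower bound).** *Let $P\ge1$ and $U\ge PL/\varepsilon$. For every correct algorithm, there is an instance with at most $m$ domains at a time, total update size at most $U$ and at most $P$ phases, on which the algorithm uses $\Omega(L^2\varepsilon^{-4}(U+mP))$ runs.*

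In the hard instances, a new domain looks slightly useful on its own. It might be much more useful together with one hidden *pair* of old domains. Runs made before it arrived say nothing about that pair, so each arrival forces a new search. About $L/\varepsilon$ such arrivals fit in one phase.

**Theorem 3 (Growing domain sets).** *Let $\varepsilon\le\Delta\le c\min\{1,L\}$ and $m\ge L\Delta/\varepsilon^2$. Consider sequences of `Add` and `Partition` updates that end with at most $m$ domains and have $\mathrm{OPT}_1-\mathrm{OPT}_T\le\Delta$. The optimal worst-case total number of runs is $\widetilde\Theta(mL^2\Delta/\varepsilon^5)$.*

At fixed accuracy and curvature, serving every intermediate domain set thus costs only a logarithmic factor more than serving the last one.

### 4.2 When Every Update Is Expensive

**Theorem 4.** *In each case below, there is an instance on which every algorithm that is correct in the stated setting pays the stated cost at every time.*

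- **(a) A good mixture is not enough.** *The updates are arbitrarily many single-domain revisions, and one fixed mix is $\varepsilon/2$-optimal throughout. The cost is $\Omega(mL/\varepsilon^3)$.*
- **(b) Retired data is needed.** *Runs may use only current domains. The updates are arbitrarily many single-domain revisions, and $P=1$. The cost is $\Omega(mL/\varepsilon^3)$.*
- **(c) A curvature bound is needed.** *$F$ is only assumed convex and $1$-Lipschitz in total variation. The updates are $\Theta(m)$ single-domain additions, and $P=1$. The cost is $\Omega(m^2/\varepsilon^2)$.*
- **(d) Convexity is needed.** *The lower bound in (1) is relaxed to $-\frac L2\mathrm{TV}(\mu,\mu')^2$. The updates are as in (c), and $P=1$. The cost is $\Omega(m^2/\varepsilon^2)$.*

Part (a) shows that $P$ cannot be replaced by the number of times that the mixture has to change. The expense lies in verifying that no change is needed.

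For the instance in (b), Theorem 1 gives an amortized cost of $\widetilde O(L^2/\varepsilon^4)$ per update once $T\ge m$. Keeping old dataset versions for proxy runs can therefore save a factor of about $m\varepsilon/L$, although those versions never enter a later output.

## 5 Discussion

For smooth convex losses, the cost of the evolving domain problem is governed by how many domains are touched and how many phases occur. Coupling between domains does not prevent reuse, provided that a certificate is reused along with the mixture.

**Limitations.** The results are theoretical, and we report no experiments. The constants are large and the runs are partly sequential, so the algorithm as stated is not suited to a budget of a few hundred runs. The lower bounds use noise of constant variance and the full class (1), and they do not apply when the law is known to be exactly log-linear. Power laws whose curvature diverges at zero weight fall outside (1). Finally, $F$ is the proxy's loss. If the target model's loss is within $\xi$ of $F$ up to an additive constant, our outputs are $(\varepsilon+2\xi)$-optimal for it.

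**Future work.** The optimal cost remains open for $m<L/\varepsilon$ and for noiseless runs. It would also be useful to know how few sequential rounds suffice, and how much retired data must be kept.

## A Proofs for Section 3

### A.1 Definitions and Notation

Fix a session. By the turnover rule, it sees at most $2M$ domains and serves at most $M+1$ times. Define
$$\omega=\sqrt{\Lambda/W},\qquad b=42\sqrt{\Lambda k/W},\qquad H(p)=\sum_j\sqrt{p_j},\qquad\Phi(p)=B(p)-bH(p).$$
Since $H(p)\le\sqrt{2M}$ and $k\le M$, the parameter choices give
$$\frac L{k-1}\le\eta,\qquad 0\le bH(p)\le\eta,\qquad\omega\le\frac\eta{42k}.\tag{3}$$

Besides the inequalities of Azuma–Hoeffding, Ville and Pinsker, we use two standard facts.

- *Bernstein's inequality* (Boucheron et al., 2013, Theorem 2.10). Suppose the $Z_l$ are independent and $\sum_l\mathbb E|Z_l|^r\le r!\,v/2$ for all integers $r\ge2$. Then $|\sum_l(Z_l-\mathbb EZ_l)|\le\sqrt{2v\Lambda}+\Lambda$ with probability at least $1-2e^{-\Lambda}$.
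- *Projection inequality* (a consequence of Csiszár, 1975, Theorem 2.2). If $x$ minimizes $\mathrm{KL}(\cdot\|w)$ over a closed convex set of probability vectors, then $\mathrm{KL}(x^\circ\|x)\le\mathrm{KL}(x^\circ\|w)$ for every $x^\circ$ in the set.

### A.2 Proof for Theorem 1

#### A.2.1 Certificate Lemmas

**Lemma 1 (Sparse runs).** *For all mixes $p,q,r$, with $g=g(p)$:*

- *(a) $B(p)\ge F(p)$.*
- *(b) $F(q)\ge k\langle g,q\rangle-(k-1)B(p)-\eta$.*
- *(c) $B\big((1-\frac1k)p+\frac1kr\big)\le\langle g,r\rangle+\frac\eta{2k}$.*

*Proof.* Part (a) is Jensen's inequality.

For (b), the upper bound in (1) followed by convexity gives, for every training distribution $\mu$,
$$\sum_jq_jF\Big(\big(1-\tfrac1k\big)\mu+\tfrac1kD_j\Big)\le F(\mu)+\frac{F(q)-F(\mu)}k+\frac L{2k^2}.\tag{4}$$
Now let $\mu$ be the average of $k$ independent draws from $p$, and let $\mu_{-l}$ be the average with draw $l$ omitted. Applying (4) at $\mu_{-k}$ gives
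$$k\langle g,q\rangle\le(k-1)\,\mathbb EF(\mu_{-k})+F(q)+\frac L{2k}.$$
The points $\mu_{-1},\dots,\mu_{-k}$ average to $\mu$, and each is within total variation $1/(k-1)$ of it. Averaging (1) over them gives $\mathbb EF(\mu_{-k})\le B(p)+L/(2(k-1)^2)$. Together with (3), this proves (b).

For (c), consider the polynomial $\psi(\tau)=B(p+\tau(r-p))$. By symmetry of the draws, $\psi'(0)=k(\langle g,r\rangle-B(p))$ and
$$\psi''(\tau)=k(k-1)\,\mathbb E\big[F(\mu+d_1+d_2)-F(\mu+d_1)-F(\mu+d_2)+F(\mu)\big].$$
Here $\mu$ averages $k-2$ draws from $p+\tau(r-p)$ and two draws from $p$. The increments $d_1,d_2$ replace those two draws by draws from $r$.

Let $\mu_0=\mu+(d_1+d_2)/2$. The first and last points are symmetric about $\mu_0$ and within total variation $1/k$ of it, so their values sum to at most $2F(\mu_0)+L/k^2$. By convexity, the other two values sum to at least $2F(\mu_0)$. Hence $\psi''\le L$ on $[0,1]$, and $\psi(1/k)\le\langle g,r\rangle+L/(2k^2)$. ∎

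We next collect the required concentration events. Number the iterations of step 1 of Propose consecutively through the session. For iteration $l$, with iterate $x^l$ and estimate $\hat c^l$, put
$$c^l_j=F\big((1-\tfrac1k)\bar x^l+\tfrac1kD_j\big),\qquad\Gamma_l=\sum_jx^l_j\big(1-e^{-\lambda\hat c^l_j}\big).$$
Call the session *good* if the following hold throughout it.

- **(E1)** In every epoch, $|\hat B-B(p)|\le\omega$, $\ |\hat g_j-g_j|\le6\sqrt{\Lambda/(\theta_jW)}$ and $|\tilde g_j-g_j|\le\sqrt{\Lambda/n_j}$, whenever these estimates are defined.
- **(E2)** Every mean in step 2 of Propose is within $\eta$ of $F(\hat x)$.
- **(E3)** For every $n$ and every $j\in\mathcal D_{t_0}$,
$$\sum_{l\le n}\big(\lambda\langle c^l,x^l\rangle-\Gamma_l\big)\le\lambda^2Mn+\Lambda,\qquad\lambda\sum_{l\le n}(\hat c^l_j-c^l_j)\le\lambda^2Mn+\Lambda.$$

**Lemma 2 (Concentration).** *For any $C_1$, if $C_0$ is large enough, then session $i$ is good with probability at least $1-\delta/(2i^2)$, conditionally on the past.*

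*Proof.* For each fixed sample size, the bounds on $\hat B$, on $\tilde g_j$ and in (E2) fail with probability at most $2e^{-2\Lambda}$, by Azuma–Hoeffding. The adaptive timing of probes is harmless, since every probe of $j$ in an epoch has conditional mean $g_j$.

For $\hat g_j$, put $Z_l=\theta_jY_lN_{lj}/(kp_j)$. Symmetry of the draws gives $\mathbb EZ_l=\theta_jg_j$. Since $N_{lj}$ is binomial and $\theta_j/(kp_j)\le1$,
$$\mathbb Ee^{Z_l}\le\exp\big(kp_j(e^{\theta_j/(kp_j)}-1)\big)\le e^{(e-1)\theta_j}\le1+5\theta_j.$$
So $\mathbb EZ_l^r\le5\theta_jr!$, and Bernstein's inequality applies with $v=10\theta_jW$. With $z=\Lambda/(\theta_jW)$, it bounds the error by $\sqrt{20z}+z$, which is at most $6\sqrt z$ when $z\le1$. When $z>1$, the bound $6\sqrt z$ holds because $\hat g_j,g_j\in[0,1]$.

For (E3), conditionally on the past we have $\mathbb E\hat c_j=c_j$, $\ \mathbb E\hat c_j^2\le M$ and $0\le\lambda\hat c_j\le1$. It follows that $\mathbb E\Gamma\ge\lambda\langle c,x\rangle-\lambda^2M/2$ and $\mathbb E\Gamma^2\le\lambda^2M$. Use $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $e^y\le1+y+y^2$ for $y\le1$, to get
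$$\mathbb Ee^{-\Gamma}\le e^{-\lambda\langle c,x\rangle+\lambda^2M},\qquad\mathbb Ee^{\lambda\hat c_j}\le e^{\lambda c_j+\lambda^2M}.$$
By Ville's inequality, each of the at most $M+1$ statements in (E3) holds for all $n$ except with probability $e^{-\Lambda}$.

Index domains by order of appearance. The budget bounds the numbers of epochs and tests, and $n_j\le W$. Since $k\le M$, the union bound is over $\Lambda^2\,\mathrm{poly}(M,1/\varepsilon)$ events, each of probability at most $2e^{-\Lambda}$. A large enough $C_0$ completes the proof. ∎

From now on the session is good. Then $g^-\le g$ and $B(p)\le B^+\le B(p)+2\omega$. By Lemma 1(b),
$$\ell(q)\le F(q)\ \text{ for all }q,\qquad\text{and hence}\qquad\min_{Q_t}\ell\le\mathrm{OPT}_t.\tag{5}$$

**Lemma 3 (Progress in one epoch).** *Suppose an epoch moves the anchor from $p$ to $p'$. Let $\bar\ell$ be the average of the $W$ values $\ell(q)$ that failed the test in step 1. Then*
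$$\Phi(p')\le\Phi(p)-\frac{B(p)-\bar\ell-3\eta}k.$$

*Proof.* Let $q^1,\dots,q^W$ be the mixes added in step 2, and let $g^{-,l}$ be the lower scores when $q^l$ was chosen. Put $s^l=q^1+\dots+q^l$, $\ r=s^W/W$ and $a_j=(k-1)Wp_j$. Treating $kp_j\ge1$ and $kp_j<1$ separately, (E1) gives
$$g_j-g_j^{-,l}\le12\omega+12\sqrt{\frac\Lambda{\max\{1,\,kWp_j,\,s_j^{l-1}\}}}\le12\omega+12\sqrt{\frac{3\Lambda}{a_j+s_j^l}}.$$
The second inequality uses $s_j^l\le s_j^{l-1}+1$. Since $a_j+s_j^W=kWp_j'$, comparison with an integral gives
$$\sum_{l:\,q_j^l>0}\frac{q_j^l}{\sqrt{a_j+s_j^l}}\le2\Big(\sqrt{a_j+s^W_j}-\sqrt{a_j}\Big)\le2\sqrt{kW}\Big(\sqrt{p_j'}-\big(1-\tfrac1k\big)\sqrt{p_j}\Big).$$
Sum over $j$, and use $24\sqrt3\le42$ and (3):
$$\langle g,r\rangle\le\frac1W\sum_l\langle g^{-,l},q^l\rangle+12\omega+b\big(H(p')-H(p)\big)+\frac\eta k.$$
By the definition of $\ell$,
$$\frac1W\sum_l\langle g^{-,l},q^l\rangle=\frac{\bar\ell+(k-1)B^++\eta}k\le B(p)-\frac{B(p)-\bar\ell-\eta}k+2\omega.$$
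Lemma 1(c) gives $B(p')\le\langle g,r\rangle+\eta/(2k)$. Combining the three bounds and using $14\omega\le\eta/(3k)$ proves the claim. ∎

**Lemma 4 (Cost of the certificate).** *Suppose $I=[t_0,t]$ is stable, and write $v^\pm=v^\pm(I)$. Through time $t$, every value returned by Certify is at least $v^+-15\eta$, and Certify uses $O(kW\log(1/\eta))$ runs.*

*Proof.* Every anchor is a convex combination of mixes that were feasible during $I$. By Lemma 1(a) and stability,
$$B(p)\ge v^-\ge v^+-10\eta.$$
The stopping rule now gives the first claim. By (3), we also have $\Phi(p)\ge v^+-11\eta$.

By (5), every epoch has $\bar\ell\le v^+$. Since $B\ge\Phi$, Lemma 3 gives
$$\Phi(p')-v^+-3\eta\le\big(1-\tfrac1k\big)\big(\Phi(p)-v^+-3\eta\big).$$
Initially $\Phi\le1$, so $\Phi\le v^++4\eta$ after $\lceil k\log(1/\eta)\rceil$ epochs.

The failed tests also give $\bar\ell<B^+-5\eta\le B(p)-4\eta$. By Lemma 3, each completed epoch therefore lowers $\Phi$ by at least $\eta/k$, and at most $15k$ further epochs can be completed. Each epoch uses $W$ sparse runs and at most $W+2M\le2W$ probes. ∎

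#### A.2.2 Mixture Lemma

**Lemma 5 (Cost of the mixture).** *If $I=[t_0,t]$ is stable, then $\mathcal S_t\neq\emptyset$, and Propose uses $O(k^2M\Lambda/\eta^2)$ runs through time $t$.*

*Proof.* Since $\bigcap_{t'\in I}X_{t'}\subseteq X_{t_0}$, there is $x^\circ\in\mathcal S_t$ with $F(x^\circ)=v^+$. It lies in every earlier $\mathcal S_{t'}$.

The quantity $\mathrm{KL}(x^\circ\|w)$ is nonnegative, and initially it is at most $\log M\le\Lambda$. Projections do not increase it, and the multiplicative step in iteration $l$ changes it by exactly $\lambda\langle\hat c^l,x^\circ\rangle-\Gamma_l$. With (E3), this gives
$$\lambda\sum_{l\le n}\langle c^l,x^l-x^\circ\rangle\le3\Lambda+2\lambda^2Mn.$$
Because (E3) holds coordinate by coordinate, $x^\circ$ may depend on the realized updates.

Jensen's inequality gives $\langle c^l,x^l\rangle\ge F(x^l)$. Together with (4), this yields $k\langle c^l,x^l-x^\circ\rangle\ge F(x^l)-v^+-\eta/2$. Substituting the value of $\lambda$,
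$$\sum_{l\le n}\big(F(x^l)-v^+\big)\le\tfrac32\eta n+\frac{6k^2M\Lambda}\eta.\tag{6}$$

Call one pass through Propose a block, and suppose that $n_a$ blocks have been accepted and $n_r$ rejected. Then $n_a\le M+1$. By (E2) and Lemma 4, a block rejected at time $t'$ has
$$F(\hat x)>\ell_{t'}+18\eta\ge v^++3\eta.$$
By convexity, it contributes at least $3\eta J$ to the left side of (6). An accepted block contributes at least $-10\eta J$, because $F(x^l)\ge v^-$. Taking $n=J(n_a+n_r)$ in (6) gives
$$Jn_r\le8Jn_a+4k^2M\Lambda/\eta^2.$$
Each block uses $2J$ runs, and at most one block is unfinished. ∎

#### A.2.3 Theorem 1 (Formal)

**Theorem 1.** *Let $0<\varepsilon\le\min\{1,L\}$, $\ m\ge L/\varepsilon$ and $0<\delta\le1/3$. For adaptively chosen updates, with probability at least $1-\delta$, all outputs are $\varepsilon$-optimal and the number of runs is*
$$O\Big(\frac{L^2}{\varepsilon^4}\,(U+mP)\,\log\frac2\varepsilon\,\log\frac{m(U+1)}{\varepsilon\delta}\Big),$$
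*where $U$ and $P$ refer to the realized sequence. For a fixed sequence, the same bound holds for the expected number of runs.*

*Proof.* Choose $C_1$ so that the budget exceeds the sum of the bounds in Lemmas 4 and 5, and then choose $C_0$ as in Lemma 2. With probability at least $1-\delta$, all sessions are good. In a good session, every output is feasible and satisfies $F(\hat x)\le\ell_t+\varepsilon\le\mathrm{OPT}_t+\varepsilon$, by (E2) and (5).

To a session that starts at $t_0$ and is abandoned at $t$, assign the times $(t_0,t]$. These sets are disjoint for different sessions.

- A session ended by turnover is assigned updates of total size greater than its $M$. The values of $M$ over all such sessions therefore sum to at most $U$.
- If a good session times out, then $[t_0,t]$ is not stable, by Lemmas 4 and 5. Fix a partition into $P$ stable intervals. The set $(t_0,t]$ must contain the first time of one of them, so there are at most $P-1$ such sessions.

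Including the last session, the values of $M$ sum to at most $U+P\max\{m,k\}$. There are at most $U+P\le2U+1$ sessions. Since $k\le22L/\varepsilon\le22m$, summing the budgets gives the bound.

For the expectation, let $Z$ be the number of sessions that are not good. The same count holds with $P+Z$ in place of $P$, and with at most $2U+1+Z$ sessions. Lemma 2 gives $\mathbb Ee^Z\le\prod_i(1+\delta/i^2)=O(1)$, so the bound changes only by a constant factor. ∎

## B Proofs for Section 4

### B.1 Definitions and Notation

The instances have disjoint domains and no active caps. A *base* domain and $n$ *ordinary* domains are always present, and *key* $t$ arrives at time $t=1,\dots,T$. In the *Add sequence*, keys remain. In the *Revise sequence*, each key replaces the previous one. A mix puts weight $x_j$ on ordinary domain $j$, weight $z_t$ on key $t$, and the remainder on the base. A run returns a Bernoulli variable with mean $F$.

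We write $\operatorname{avg}$ for the average over unordered pairs $\{i,j\}$ of ordinary domains. Every mix satisfies
$$\operatorname{avg}(x_i+x_j)\le\frac2n,\qquad\operatorname{avg}x_ix_j\le\frac1{n(n-1)}.\tag{7}$$

Let $\mathcal Y=\{y\in[-2,1]^2\times[-3,0]:y_1+y_2+y_3\le-1\}$ and $y^\circ=(0,0,-3)$. Define
$$G(v)=\max_{y\in\mathcal Y}\Big\{\langle y,v\rangle-\tfrac12\|y-y^\circ\|_2^2\Big\},\qquad h(u)=\max_{y\in[-2,1]}\Big\{yu-\tfrac12y^2\Big\},$$
$$\varphi(z)=G(0,0,z),\qquad R(u_1,u_2,z)=G(u_1,u_2,z)-h(u_1)-h(u_2).$$
The gradient $\nabla G(v)$ is the Euclidean projection of $y^\circ+v$ onto $\mathcal Y$, and $h'$ is the projection onto $[-2,1]$. Thus $G$, $h$ and $\varphi$ are convex with $1$-Lipschitz gradients. For $u\ge0$ we have $0\le h'(u)\le1$ and $0\le h(u)\le u$.

### B.2 Construction Lemmas

**Lemma 6 (Hidden pair).** *For $u,u_1,u_2,z\ge0$:*

- *(a) $-3z\le R(u_1,u_2,z)\le0$.*
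- *(b) $-5\le\varphi(z)\le0$, and $\varphi$ attains its minimum at every $z\ge7/2$.*
- *(c) $G(u,u,u)\le-u$, and $G(u_1,u_2,z)\ge-\frac{13}2-2\min\{u_1,u_2\}$.*
- *(d) With $R=R(u_1,u_2,z)$, we have $R^2\le85+18u_1u_2$ and $(R-\varphi(z))^2\le98(u_1+u_2)+18u_1u_2$.*

*Proof.* (a) At $z=0$ it is optimal to take $y_3=-3$, and the sum constraint then holds automatically. So $R(u_1,u_2,0)=0$. The claim follows from $\partial_zG\in[-3,0]$.

(b) The function $\varphi$ is nonincreasing, with $\varphi(0)=0$. For $z\ge7/2$, the projection of $(0,0,z-3)$ is $(-\frac12,-\frac12,0)$, because the residual $\frac12(1,1,1)+(z-\frac72)e_3$ lies in the normal cone at that point. This gives $\varphi(z)=-19/4$.

(c) The first bound follows from the sum constraint. For the second, assume by symmetry that $u_1\ge u_2$, and take $y=(0,-2,0)$.

(d) Again assume $u_1\ge u_2$. All points $(y_1,-2,0)$ with $y_1\in[-2,1]$ lie in $\mathcal Y$, so $-\frac{13}2\le R(u_1,0,z)\le0$. Also, $R$ is $3$-Lipschitz in each of $u_1$ and $u_2$, and $R(0,0,z)=\varphi(z)$. Therefore
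$$|R|\le\tfrac{13}2+3u_2,\qquad|R-\varphi(z)|\le\min\{3u_1,\tfrac{13}2\}+3u_2\le7\sqrt{u_1}+3u_2.$$
Square both bounds and use $u_2^2\le u_1u_2$. ∎

**Lemma 7 (Testing).** *Fix $t$ and $n\ge41$. Suppose an algorithm is correct on a loss $F$ and on alternatives $F_{ij}$, one for each pair, all with values in $[\frac14,\frac34]$. Assume that:*

1. *$F_{ij}=F$ on all mixes available before time $t$;*
2. *under $F_{ij}$, every $\varepsilon$-optimal mix at time $t$ has $x_i,x_j\ge\frac1{12}$;*
3. *$\operatorname{avg}(F_{ij}-F)^2\le\rho$ at every mix.*

*Then, under $F$, the expected number of runs at time $t$ is at least $1/(8\rho)$.*

*Proof.* Let $N$ be this expectation, which we may assume finite. Let $\mathbb P$ and $\mathbb P_{ij}$ be the laws of the transcript through time $t$. Two Bernoulli laws with means in $[\frac14,\frac34]$ that differ by $d$ have divergence at most $\frac{16}3d^2$. The chain rule and conditions 1 and 3 give
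$$\operatorname{avg}\mathrm{KL}(\mathbb P\|\mathbb P_{ij})\le\tfrac{16}3\rho N.$$
Let $E_{ij}$ be the event that the output at time $t$ has $x_i,x_j\ge\frac1{12}$. At most $\binom{12}2=66$ of these events occur together, so $\operatorname{avg}\mathbb P(E_{ij})\le66/\binom n2\le\frac1{12}$. Correctness gives $\mathbb P_{ij}(E_{ij})\ge\frac23$. By the inequalities of Pinsker and Jensen, the average divergence is at least $2(7/12)^2$. Comparing the two bounds proves the lemma. ∎

We now define two families of losses. Put $a=12\varepsilon\le\frac1{24}$, and choose $w\le\frac1{78}$ with $(n-1)w\ge1$. In particular $n\ge79$.

*The flat family*, on either sequence, is
$$F^{\rm flat}=\tfrac12+aw\sum_jh(x_j/w),\qquad F^{\rm flat}_{t,ij}=F^{\rm flat}+aw\,R(x_i/w,x_j/w,z_t/w).$$

*The keyed family* uses $\zeta_t=z_t/w+\beta\sum_{t'>t}z_{t'}$, and is
$$F^{\rm key}=F^{\rm flat}+aw\sum_t\varphi(\zeta_t),\qquad F^{\rm key}_{t,ij}=F^{\rm key}+aw\big[R(x_i/w,x_j/w,\zeta_t)-\varphi(\zeta_t)\big].$$
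On the Revise sequence we take $\beta=0$. On the Add sequence we take $\beta=11$ and require $Taw\le\min\{1,L\}/500$. This choice of $\beta$ lets the latest key supply the benefit of all earlier keys.

In both families, an alternative replaces the terms belonging to $i$, $j$ and key $t$ by a single copy of $G$.

**Lemma 8 (Cost of one arrival).** *All these losses are convex and take values in $[\frac14,\frac34]$. If $w=8a/L$, they satisfy (1). An algorithm that is correct on the respective family uses, in expectation at every time,*
$$\Omega\Big(\frac1{a^2w^2}\Big)\text{ runs under }F^{\rm flat},\qquad\Omega\Big(\frac n{a^2w}\Big)\text{ runs under }F^{\rm key}.$$

*Proof.* For the flat family, read $\beta=0$ below.

*Convexity and range.* Each loss is a sum of convex functions of linear forms. By Lemma 6(a), it is at most $\frac12+a$ and at least
$$\tfrac12-3aw\sum_t\zeta_t\ge\tfrac12-3a-3\beta Taw\ge\tfrac14.$$

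*Curvature.* Let $d$ be the difference of two mixes at total variation $\tau$. Then $\|d\|_2^2\le2\tau^2$, and the sum of any subset of the coordinates of $d$ is at most $\tau$ in absolute value. The squared changes in all the arguments $x_j/w$ and $\zeta_t$ thus sum to at most $(4/w^2+2\beta^2T)\tau^2$. So (1) holds with constant $4a/w+2\beta^2Taw$, which is at most $L$ when $w=8a/L$.

*Condition 1 of Lemma 7.* Before time $t$ we have $z_t=\zeta_t=0$, and $R(\cdot,\cdot,0)=\varphi(0)=0$.

*Condition 2.* For the keyed family on the Add sequence, put $V=\frac12+(t-1)aw\min\varphi$. In the other cases, put $V=\frac12$. Consider the mix $x_i=x_j=z_t=\frac13$. When $\beta=11$, it has $\zeta_{t'}=\frac{11}3\ge\frac72$ for all $t'<t$. In every case, Lemma 6(b) and (c) show that its loss under the alternative is at most $V-a/3$.

By the same two parts, every feasible mix has loss at least $V-\frac{13}2aw-2a\min\{x_i,x_j\}$. Since $\frac{13}2w\le\frac1{12}$ and $\varepsilon=\frac a{12}$, an $\varepsilon$-optimal mix has $\min\{x_i,x_j\}\ge\frac1{12}$.

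*Condition 3.* Lemma 6(d), (7) and $(n-1)w\ge1$ give $\rho=103a^2w^2$ for the flat family and $\rho=214a^2w/n$ for the keyed family. ∎

Unless stated otherwise, we now take $w=8a/L=96\varepsilon/L$. For small $c$ and any $n\ge m/3$, the requirements on $a$, $w$ and $n$ hold. The two costs in Lemma 8 are then $\Omega(L^2/\varepsilon^4)$ and $\Omega(mL/\varepsilon^3)$.

### B.3 Proof for Theorem 2

Use the Revise sequence with $n=m-2$. Its total size is $2(T-1)$.

*The term in $U$.* Take $F^{\rm flat}$ with $T=\lfloor U/2\rfloor+1$. The base domain is always present and is a global minimizer, so there is one phase. By Lemma 8, the total cost is $\Omega(UL^2/\varepsilon^4)$.

*The term in $mP$.* Let $d=\lfloor\varepsilon/(10aw)\rfloor=\lfloor L/(11520\varepsilon)\rfloor\ge1$, and take $F^{\rm key}$ with $T=Pd$. The total size is at most $U$. An interval of $d$ times involves $d$ keys, so Lemma 6(b) gives $v^-\ge\frac12-5daw\ge\frac12-\frac\varepsilon2$. The base domain gives $v^+\le\frac12$. Hence there are at most $P$ phases. By Lemma 8, the total cost is $\Omega(Pd\cdot mL/\varepsilon^3)=\Omega(mPL^2/\varepsilon^4)$.

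The more expensive of the two instances proves the theorem. ∎

### B.4 Proof for Theorem 3

*Upper bound.* An `Add` or `Partition` update has size at most three times the increase in the number of domains, so $U\le3m$. By (2), $P\le1+2\Delta/\varepsilon\le3\Delta/\varepsilon$. Theorem 1 gives the bound.

*Lower bound.* Take $F^{\rm key}$ on the Add sequence, with
$$T=\Big\lfloor\frac\Delta{5aw}\Big\rfloor=\Big\lfloor\frac{L\Delta}{5760\,\varepsilon^2}\Big\rfloor\ge1,\qquad n=m-1-T\ge\frac m2.$$
For small $c$ we have $Taw\le\Delta/5\le\min\{1,L\}/500$, as required. Every $\mathrm{OPT}_t$ lies in $[\frac12-5Taw,\frac12]$, so the optimum improves by at most $\Delta$. By Lemma 8, the total cost is $\Omega(T\cdot mL/\varepsilon^3)=\Omega(mL^2\Delta/\varepsilon^5)$. ∎

### B.5 Proof for Theorem 4

(a) Take $F^{\rm key}$ on the Revise sequence, with $n=m-2$ and any $T$. At every time, the base domain is within $5aw\le\varepsilon/2$ of optimal. Lemma 8 gives the cost.

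(b) On the same sequence, consider
$$F'=F^{\rm flat}+aw\,\varphi\Big(\sum_tz_t/w\Big).$$
This loss is convex, takes values in $[\frac14,\frac34]$, and satisfies (1) with constant $3a/w\le L$. It is at least $\frac12-5aw\ge\frac12-\frac\varepsilon2$ everywhere and equals $\frac12$ at the base domain, so $P=1$.

The losses $F'$ and $F^{\rm key}$ agree on every mix that uses at most one key. An algorithm restricted to current domains therefore has the same transcript distribution under both. It is correct on the keyed family, so under $F'$ it pays the cost in (a).

(c) Take the flat family on the Add sequence, with $T=\lfloor m/2\rfloor$, $\ n=m-1-T$ and $w=1/(n-1)$. All partial derivatives are at most $3a$ in absolute value, so these losses are $1$-Lipschitz in total variation. Under $F^{\rm flat}$ there is one phase. Lemma 8 gives a cost of $\Omega(1/(a^2w^2))=\Omega(m^2/\varepsilon^2)$ at every time.

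(d) On the sequence of (c), take $F\equiv\frac12$, which has one phase, and $F_{ij}=\frac12-81\varepsilon\,z_tx_ix_j$. The second derivative of $F_{ij}$ along a direction of total variation $\tau$ is at most $162\varepsilon\tau^2\le L\tau^2$ in absolute value, so the relaxed form of (1) holds.

The minimum of $F_{ij}$ is $\frac12-3\varepsilon$, so an $\varepsilon$-optimal mix has $z_tx_ix_j\ge\frac2{81}$. A product of two weights is at most $\frac14$, and hence $x_i,x_j\ge\frac8{81}>\frac1{12}$. By (7), Lemma 7 applies with $\rho=(81\varepsilon)^2/(n(n-1))$. The cost is $\Omega(m^2/\varepsilon^2)$ at every time. ∎
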